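# On the Quantum Query Complexity of Estimating the Average Degree by Crawling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Kumar, and Sarlós estimate the average degree of a network by a random walk with self-loops added at every node. Given a factor-two guess and a stationary seed, their estimator attains relative error $\epsilon$ in $O(\tilde\tau/\epsilon^2)$ steps, where $\tilde\tau$ bounds the relaxation time of the walk with loops. We determine how far this can be improved by a crawler that queries the network in superposition.

Under the same assumptions, and given a bound $\tau\le\tilde\tau$ on the relaxation time without loops, $\Theta(\sqrt{\tau\tilde\tau}/\epsilon)$ queries are necessary and sufficient for constant success probability. The lower bound requires $\tau$ to exceed an absolute constant and $\epsilon\le1/150$. It holds on networks of known, polynomial size. The upper bound counts only queries. It follows from a general refinement of quantum mean estimation that makes the burn-in of a walk an additive cost.

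## 1. INTRODUCTION

A large network is often accessible only by crawling: one starts at a seed node and follows links. Dasgupta, Kumar, and Sarlós [11] showed how to estimate the average degree $d_{\rm avg}$ in this setting. Their Smooth estimator walks on the *augmented graph*, which has $c\approx d_{\rm avg}$ self-loops at each node. By their Corollary 14, $O(\tilde\tau/\epsilon^2)$ steps from a stationary seed give a $(1\pm\epsilon)$-approximation, where $\tilde\tau$ bounds the relaxation time of this walk. They also point out that the loops can slow the walk down.

Let $\tau\le\tilde\tau$ bound the relaxation time of the original network, and let $\kappa=\tilde\tau/\tau$. The cost of Smooth is then a product of three factors: $\tau$ for the network, $\kappa$ for the loops, and $\epsilon^{-2}$ for the accuracy. Each looks like a candidate for a quadratic quantum speedup, by quantum walks, quantum search, and amplitude estimation respectively.

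**Our results.** We show that exactly two of these speedups are available. Given $\tau$, $\tilde\tau$, a factor-two guess, and a stationary seed, the quantum query complexity is

$$\Theta\left(\frac{\tau\sqrt\kappa}{\epsilon}\right)=\Theta\left(\frac{\sqrt{\tau\tilde\tau}}{\epsilon}\right)$$

for all sufficiently large $\tau$ and all $\epsilon\le1/150$ (Theorems 7 and 14). No logarithmic factors are hidden. For large $\tau$ and small $\epsilon$, the same proofs show that estimating the stationary average of a bounded function from a stationary seed takes $\Theta(\tau/\epsilon)$ queries (Corollary 15).

Both bounds concern what an estimator can amortize over its $\sqrt\kappa/\epsilon$ iterations.

- *The burn-in can be amortized.* Standard quantum mean estimation restarts the walk at the same seed in every iteration, and pays about $\tau\log(\kappa/\epsilon)$ steps each time to forget it. We instead charge each step by the standard deviation of the conditional expectation of the output at that step (Theorem 5). Early steps are then nearly free.
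- *The relaxation time cannot be amortized.* We hide many bits in a network so that each takes $\Omega(\tau)$ queries to read, and show that no shared preprocessing lowers this price.

## 2. RELATED WORK

**Classical estimators.** Chierichetti and Haddadan [9] proved that a classical crawler needs $\Omega(t_{\rm mix}d_{\rm avg})$ queries to approximate $d_{\rm avg}$ within a constant factor, where $t_{\rm mix}$ is the mixing time. They also gave tight bounds for uniform averages of bounded functions. We borrow their device of hiding many degree-one nodes behind a bottleneck. Ben-Hamou, Oliveira, and Peres [6] study related estimators based on walks. Beretta, Chakrabarty, and Seshadhri [7] treat models that supply random nodes and edges.

**Quantum estimators.** Montanaro [19] and Kothari and O'Donnell [17] obtain a quadratic saving in the number of runs needed to estimate the mean output of a procedure. Applied directly to a walk, these methods pay for the burn-in in every run. Variable-time estimation [14] exploits runs that stop early, and multilevel estimation [3] exploits coupled approximations. Theorem 5 needs neither. Hamoudi and Magniez [14] also estimate the number of edges, in a model where the node set is known.

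**Quantum walks.** Szegedy's walk [22] reflects about the coherent stationary state in roughly $\sqrt\tau$ steps, and Apers [4] prepares that state from a seed in $\tilde O((m\tau)^{1/3})$ steps on a graph with $m$ edges. Richter [21] asked how quickly a single stationary sample can be produced. Our question is different: since preprocessing can be reused, a lower bound for one sample does not imply a product bound for estimation.

**Techniques.** Building adversary vectors from the first disagreement in a decision tree follows Beigi and Taghavi [5]. Random identifiers are used as in Childs et al. [10]. Section 5.1 adapts Zhandry's compressed oracle [23] and the extraction idea of Don et al. [12]. Section 5.2 uses the interpolation method of Chen et al. [8]; see [2] for an earlier use of rational functions in quantum lower bounds for graphs. Lemma 12 is a form of Kolmogorov's chaining argument.

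## 3. PRELIMINARIES

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ nodes and $m$ edges, so that $d_{\rm avg}=2m/n$. Let $\mathcal D_{{\rm d},c}$ give each node $v$ probability proportional to $\deg(v)+c$, and let $\pi=\mathcal D_{{\rm d},0}$. The walk with $c$ loops at each node has stationary distribution $\mathcal D_{{\rm d},c}$. Its relaxation time, the inverse of the gap between its two largest eigenvalues, is

$$t_c=\max_{f\text{ nonconstant}}\ \min_{a\in\mathbb R}\frac{\sum_v(\deg(v)+c)(f(v)-a)^2}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_{uv\in E}(f(u)-f(v))^2. \tag{1}$$

Hence $t_0\le t_c\le(1+c)t_0$, and doubling $c$ at most doubles $t_c$. For positive integers $\tau\le\tilde\tau$, let $\mathcal G(\tau,\tilde\tau)$ be the class of graphs with $t_0\le\tau$ and $t_{d_{\rm avg}}\le\tilde\tau$.

### 3.1 Model

Nodes have distinct *identifiers* of $\log_2M$ bits. Each node also has an ordering of its neighbors, which we call its *ports*. A query $(y,i)$, with $1\le i\le M$, returns the degree of the node with identifier $y$ and the identifier of its $i$th neighbor, where $i$ is read modulo the degree. It returns zero if there is no such node. A quantum crawler makes queries in superposition, with the answer XORed into a register. We count only queries.

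In the *estimation problem*, the crawler is given $\tau,\tilde\tau,\epsilon,M$, a guess $c\in[d_{\rm avg}/2,2d_{\rm avg}]$, and the identifier of a seed drawn from $\mathcal D_{{\rm d},c}$. For every $G\in\mathcal G(\tau,\tilde\tau)$ and all identifiers and ports, it must return a $(1\pm\epsilon)$-approximation of $d_{\rm avg}$ with probability at least $2/3$. Our proofs apply equally to a seed drawn from $\pi$.

### 3.2 Tools

Let $Q(F)$ denote the bounded-error quantum query complexity of $F$.

THEOREM 1 (REICHARDT [20], LEE ET AL. [18]). *Let $F$ be a partial $\{0,1\}$-valued function on fixed-length strings over a finite alphabet. Suppose there are vectors $\alpha_{I,i}$ for $F(I)=1$ and $\beta_{I',i}$ for $F(I')=0$ such that, for all such $I,I'$,*

$$\sum_{i:I_i\ne I'_i}\langle\alpha_{I,i},\beta_{I',i}\rangle=1,\qquad\sum_i\|\alpha_{I,i}\|^2\le W,\qquad\sum_i\|\beta_{I',i}\|^2\le W.$$

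*Then $Q(F)=O(W)$, with an absolute constant.*

THEOREM 2 (COMPOSITION [15, 16, 18, 20]). *For partial Boolean functions $F$ and $F'$, the function $F(F'(I_1),\dots,F'(I_k))$ has quantum query complexity $\Theta(Q(F)Q(F'))$.*

Theorem 2 also applies when the entries of each $I_j$ are bit strings. Indeed, replacing an entry by the list of all its parities changes query complexity by at most a constant factor, since a Hadamard transform turns a parity query into a query for the entry.

THEOREM 3 (AMBAINIS [1]). *Deciding whether a $k$-bit string has weight $w-1$ or $w$ requires $\Omega(\sqrt{w(k-w+1)})$ quantum queries.*

THEOREM 4 (FRIEDMAN [13]). *With probability $1-O(1/N)$, the 4-regular multigraph generated by two independent uniform permutations of $N$ points has second adjacency eigenvalue at most $3.5$.*

## 4. A QUANTUM ESTIMATOR

In this section we prove the upper bound. We start with a statement about arbitrary randomized procedures and then specialize it to the walk.

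### 4.1 Comparing a mean with a threshold

Consider a classical procedure that makes $k$ queries to an input $I$, using independent random symbols $r_1,\dots,r_k$ from finite sets. The position of query $j$ is determined by $r_1,\dots,r_j$ and the earlier answers. The real output $Y_I$ is determined by all symbols and answers. Put

$$\mu_I={\rm E}[Y_I],\qquad Z_{I,j}={\rm E}[Y_I\mid r_1,\dots,r_j].$$

THEOREM 5. *Let $\sigma_1,\dots,\sigma_k>0$ have sum $S$, and suppose the input is promised to satisfy*

$$\sum_j{\rm Var}(Z_{I,j})/\sigma_j\le S. \tag{2}$$

*For any $\theta$ and any $\eta>0$, one can distinguish $\mu_I\ge\theta+\eta$ from $\mu_I\le\theta-\eta$ with bounded error using $O(k+S/\eta)$ quantum queries.*

PROOF. Let $I,I'$ be inputs with $a=\mu_I-\theta\ge\eta$ and $a'=\theta-\mu_{I'}\ge\eta$. Let $e_a\in L^2(0,\infty)$ be the function $t\mapsto e^{-at}$, so that $\langle e_a,e_{a'}\rangle=1/(a+a')$. For a prefix $r=(r_1,\dots,r_j)$ define

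$$\phi_{I,r}=\left(\frac{Z_{I,j}-\mu_I}{\sqrt{\sigma_j}}\,e_a,\ \sqrt{\sigma_j}\,e_a,\ 1\right),\qquad
\phi'_{I',r}=\left(\sqrt{\sigma_j}\,e_{a'},\ \frac{\mu_{I'}-Z_{I',j}}{\sqrt{\sigma_j}}\,e_{a'},\ 1\right).$$

Since $a+a'=\mu_I-\mu_{I'}$, we have

$$\langle\phi_{I,r},\phi'_{I',r}\rangle=\frac{Z_{I,j}-Z_{I',j}}{\mu_I-\mu_{I'}}.$$

Let

$$\alpha_{I,i}=\sum_{j,r}\sqrt{\Pr[r]}\;\big|j,\ r,\ \text{first }j-1\text{ answers on }I\big\rangle\otimes\phi_{I,r},$$

where the sum is over those $j$ and $r$ for which query $j$ on $I$ is to position $i$. Define $\beta_{I',i}$ in the same way from $\phi'$.

Run the procedure on $I$ and $I'$ with the same symbols, and let $j^*$ be the first query whose answers differ, if there is one. A pair $(j,r)$ contributes to $\sum_{i:I_i\ne I'_i}\langle\alpha_{I,i},\beta_{I',i}\rangle$ exactly when $j^*=j$. This event is determined by $r_1,\dots,r_j$, so the sum equals

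$$\sum_j\frac{{\rm E}[\mathbf 1_{j^*=j}(Z_{I,j}-Z_{I',j})]}{\mu_I-\mu_{I'}}
=\sum_j\frac{{\rm E}[\mathbf 1_{j^*=j}(Y_I-Y_{I'})]}{\mu_I-\mu_{I'}}=1.$$

The last step holds because the outputs agree when no answers differ. Finally, by (2),

$$\sum_i\|\alpha_{I,i}\|^2=\sum_j\left(\frac{{\rm Var}(Z_{I,j})/\sigma_j+\sigma_j}{2a}+1\right)\le\frac S\eta+k,$$

and likewise for $\beta$. Apply Theorem 1. □

### 4.2 Query complexity of Narrow

Let $P$ be the lazy simple random walk on $G\in\mathcal G(\tau,\tilde\tau)$. Its nontrivial eigenvalues lie in $[0,1-1/(2\tau)]$. Put $\mu=1/d_{\rm avg}={\rm E}_\pi[1/\deg]$ and $g=d_{\rm avg}/\deg-1$, so that ${\rm E}_\pi[g]=0$. The augmented graph controls the fluctuations of $g$ along this walk.

LEMMA 6. $\langle g,(1-P)^{-1}g\rangle_\pi\le4\tilde\tau$.

PROOF. The left side is the maximum over nonconstant $f$ of ${\rm E}_\pi[gf]^2/\langle f,(1-P)f\rangle_\pi$, and the denominator equals $\mathcal E(f)/(4m)$. The quantity ${\rm E}_\pi[gf]$ is the uniform mean of $f$ minus its $\pi$-mean. Since $\mathcal D_{{\rm d},d_{\rm avg}}$ is the equal mixture of these two distributions, ${\rm E}_\pi[gf]^2$ is at most four times the variance of $f$ under it. By (1), that variance is at most $\tilde\tau\,\mathcal E(f)/(4m)$. □

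**Algorithm 1** Narrow

1. Set $B=\lceil2\tau\ln(20000\kappa/\epsilon^2)\rceil$. Take $B$ classical steps of $P$ from the seed, arriving at a node $s$.
2. Consider the procedure that runs $P$ for $B+\tau$ steps from $X_0=s$ and outputs $Y=\frac1\tau\sum_{t=B}^{B+\tau-1}1/\deg(X_t)$.
3. Start with the interval $[0,4/c]$. While its length exceeds $\epsilon/(8c)$, apply Theorem 5 to $Y$, with $\theta$ the midpoint and $\eta$ a sixth of the length. Discard the lowest third if the test reports a large mean, and the highest third otherwise. In the $i$th round from the end, use the majority of $O(i)$ tests.
4. Return the reciprocal of the final midpoint.

THEOREM 7. *For $0<\epsilon\le1/2$, Algorithm 1 (*Narrow*) solves the estimation problem with $O(\sqrt{\tau\tilde\tau}/\epsilon)$ quantum queries.*

PROOF. The seed has density $1+\gamma g$ with respect to $\pi$, for some $\gamma\in[0,1]$. Every nontrivial eigenvalue $\lambda$ satisfies $\lambda^{2B}(1-\lambda)\le e^{-B/(2\tau)}/B$. Lemma 6 therefore gives $\|P^Bg\|_\pi^2\le4\kappa e^{-B/(2\tau)}\le1/5000$. So $s$ is within total variation distance $0.01$ of $\pi$, and at this cost we assume $s\sim\pi$.

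Under stationarity, Lemma 6 gives

$${\rm Var}(Y)\le\frac{2\mu^2}{\tau}\sum_{t\ge0}\langle g,P^tg\rangle_\pi\le8\kappa\mu^2.$$

Let $Z_t={\rm E}[Y\mid X_0,\dots,X_t]$. For $t\le B$ we have $Z_t=(P^{B-t}f)(X_t)$, where $f(v)={\rm E}[Y\mid X_B=v]$. Hence for every $t$,

$${\rm E}[(Z_t-\mu)^2]\le\rho_t^2,\qquad\text{where }\rho_t=\mu\sqrt{8\kappa}\;e^{-\max(B-t,0)/(2\tau)}.$$

By Markov's inequality, with probability at least $0.98$ the node $s$ satisfies both

$$\big|{\rm E}[Y\mid s]-\mu\big|\le\frac{\epsilon\mu}4\qquad\text{and}\qquad\sum_{t=1}^{B+\tau}\frac{{\rm Var}(Z_t\mid s)}{\rho_t}\le100\sum_{t=1}^{B+\tau}\rho_t. \tag{3}$$

Fix such an $s$. Step $t$ of the procedure draws one random symbol and then makes two queries at $X_{t-1}$, one for its degree and one for a neighbor. At both queries the conditional expectation in Theorem 5 is $Z_t$. Give both the weight $\sigma_t=20\rho_t/(c\mu)$, which the crawler can compute. Since $\sigma_t\ge10\rho_t$, condition (2) follows from (3). Moreover, $S=O(\tau\sqrt\kappa/c)$ and $k=O(\tau\log(\kappa/\epsilon))$.

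Choose the number of repetitions so that the $i$th round from the end errs with probability at most $2^{-i}/100$. If ${\rm E}[Y\mid s]$ lies in the middle third, either answer is harmless. So with probability at least $0.99$ the final interval contains ${\rm E}[Y\mid s]$. Its length is at most $\epsilon\mu/4$, so its midpoint is within $\epsilon\mu/2$ of $\mu$, and the output is a $(1\pm\epsilon)$-approximation. The total failure probability is at most $0.04$.

There are $O(\log(1/\epsilon))$ rounds, and the $i$th from the end has $\eta=\Theta((3/2)^i\epsilon/c)$. The number of queries is

$$\sum_iO(i)\left(k+\Big(\frac23\Big)^i\frac{\tau\sqrt\kappa}{\epsilon}\right)=O\left(k\log^2\frac1\epsilon+\frac{\tau\sqrt\kappa}\epsilon\right)=O\left(\frac{\tau\sqrt\kappa}\epsilon\right).\qquad\square$$

COROLLARY 8. *For $0<\epsilon\le1/2$, with no guess and an arbitrary seed, $O\big(\sqrt{\tau\tilde\tau}\,(1/\epsilon+\log2\kappa)+\tau\log M\big)$ quantum queries suffice.*

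PROOF. After $O(\tau\log M)$ steps of $P$, the current node $s$ is within distance $0.01$ of $\pi$. Define $Y$ as above with accuracy $1/2$. With probability at least $0.97$, we have $|{\rm E}[Y\mid s]-\mu|\le\mu/8$ and ${\rm Var}(Y\mid s)\le800\kappa\mu^2$.

Kothari and O'Donnell [17] estimate a mean to within $1/j$ standard deviations, with probability $2/3$, from $O(j)$ runs of the procedure and its inverse. Thus $O(\sqrt\kappa)$ runs, each of $O(\tau\log2\kappa)$ queries, give a valid guess $c$ with probability $0.99$. Now run Narrow. Its analysis applies because (3) does not involve $c$. □

## 5. FROM NETWORKS TO TREES

In this section we show that a quantum crawler on a suitable random network of polynomial size can be simulated on an infinite tree.

Fix a crawler that makes $q\ge1$ queries and then accepts or rejects, with all measurements deferred to the end. Identifiers will be uniformly random. Since a crawler can XOR all identifiers with a random string, we may assume that the seed $s$ has identifier zero.

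### 5.1 Local runs

We define the *local run* of the crawler on any simple, locally finite graph with ports and a seed. The graph needs no identifiers and may have more than $M$ nodes.

Each node other than $s$ has a register whose basis consists of the $M$ identifiers and a blank symbol $\bot$. All registers start blank, and $s$ permanently holds zero. A node is *occupied* if it does not hold $\bot$. Let $J_y$ be the reflection that exchanges $|\bot\rangle$ with the uniform superposition of the identifiers other than $y$. It fixes all vectors orthogonal to these two, including $|y\rangle$.

The local run replaces each query $(y,i)$ by the following unitary. Unless exactly one node $v$ holds $y$, do nothing. Otherwise let $v'$ be the $i$th neighbor of $v$, and proceed as follows.

1. Apply $J_y$ to the register of $v'$.
2. XOR $\deg(v)$ and the content of that register into the answer, reading $\bot$ as zero.
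3. Apply $J_y$ again.

Steps 1 and 3 are omitted if $v'=s$. This operation does not change which nodes hold $y$. After $j$ queries, every occupied node is within distance $j$ of $s$.

LEMMA 9. *On an $n$-node graph with fixed ports and seed, the acceptance probability of the local run is within $O(qn/\sqrt M)$ of that of the crawler under uniformly random distinct identifiers.*

PROOF. We may assume $n\le\sqrt M$. Draw the identifiers of the nodes other than $s$ independently, and let a query return zero unless exactly one node has identifier $y$. This changes the acceptance probability by at most $n^2/M$. Equivalently, put each register in the uniform superposition $|+\rangle$ and let the query operator read the registers.

Let $J$ be the reflection exchanging $|+\rangle$ and $|\bot\rangle$, and conjugate the computation by $J$ on every register. The registers now start blank, and the acceptance probability is unchanged.

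On the subspace where the queried identifier is $y$, replace each $J$ by $J_y$. Since $\|J-J_y\|=O(1/\sqrt M)$, each query changes by $O(n/\sqrt M)$ in operator norm. Now $J_y$ commutes with the test of whether a register holds $y$. So on the subspace where $v$ alone holds $y$, the reflections cancel on every register except that of $v'$. Where no unique node holds $y$, they all cancel. What remains is the local query. □

### 5.2 Random lifts

A *random $N$-lift* of a finite simple graph $H$ replaces each node by a *fiber* of $N$ nodes, and each edge by an independent uniform perfect matching between fibers. The *universal cover* of $H$ is its tree of non-backtracking walks from a given node. We give both graphs independent uniformly random ports, and place their seeds over the same node of $H$.

LEMMA 10. *The expected acceptance probabilities of the local run on a random $N$-lift of $H$ and on the universal cover of $H$ differ by at most $9(2q)^8/N$.*

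PROOF. An *address* is a sequence of port numbers, and it specifies a node by a walk from $s$. The *pattern* on a prefix-closed set $A$ of addresses records the degrees of the nodes reached and which addresses reach the same node.

We claim that the state after $j$ queries is a finite sum of terms, whose list does not depend on the graph, of the following form. A term specifies a basis state of the crawler, a prefix-closed set $A$ of at most $j+1$ addresses, and the register contents at these addresses. All other registers are blank. Its coefficient is a function of the pattern on $A$, and is zero if the contents conflict with the pattern.

This follows by induction. For a query $(y,i)$, the pattern determines whether a unique node holds $y$ and, if so, its first address. Split the term according to this address, and add to $A$ its extension by $i$. The new pattern determines the action of the query.

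Taking inner products, the acceptance probability is a fixed finite sum of functions of patterns, each on at most $k+1$ addresses, where $k=2q$.

We can expose such a pattern in the lift in at most $k$ steps. Each step first reveals which edge of $H$ a port corresponds to, with probabilities independent of $N$. If the lifted edge is not yet exposed, the step then reveals its other endpoint. Suppose $e\le k-1$ edges of that matching are exposed and $t\le k$ nodes of the target fiber have been seen. With $z=1/N$, each eligible old node has probability $z/(1-ez)$, and a new node has probability $(1-tz)/(1-ez)$.

Hence for $N\ge k$ the expected acceptance probability is $p(z)/p_0(z)$, where

$$p_0(z)=\prod_{e=1}^{k-1}(1-ez)^k$$

and $p$ is a polynomial of degree at most $k^2$. At $z=0$ every endpoint is new, so $p(0)$ is the value for the universal cover. Also $|p(1/N)|\le1$ for every $N\ge k$.

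Put $N_0=2k^4$, and let $\|\cdot\|$ be the maximum norm on $[0,1/N_0]$. The Markov brothers' inequality gives $\|p'\|\le2k^4N_0\|p\|=N_0^2\|p\|$. Every point of the interval is within $1/(2N_0^2)$ of some $1/N$ with $N\ge N_0$. Thus $\|p\|\le1+\|p\|/2$, and so $\|p'\|\le8k^8$.

Since $0\le1-p_0(z)\le k^3z$ on this interval, the difference in the lemma is at most $(8k^8+k^3)/N$ for $N\ge N_0$. For smaller $N$ the claim is trivial. □

## 6. LOWER BOUND

In this section we prove that Narrow is optimal up to a constant factor. We describe the hard networks, bound the cost of reading one hidden bit, and then combine the bits.

### 6.1 The networks

Let $L\ge2$ be a power of two, let $D$ be a positive multiple of 12, let $w\ge10$, and put $K=wD$. For $x\in\{0,1\}^K$, define a graph $H_x$ as follows.

- There are $D$ *hubs*, which form level 0.
- There are $K$ *legs*, each with $D$ nodes at each of the levels $1,\dots,2L$.
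- Consecutive levels of a leg are joined completely, and its first level is joined completely to the hubs.
- If $x_i=1$, each node at level $2L$ of leg $i$ has $2LD$ pendant *leaves*, which are at level $2L+1$.

The graph has $D+2LD^2(w+|x|)$ nodes and $2LD^2(K+|x|)$ edges. So it and all its lifts have average degree

$$d(|x|)=\frac{2(wD+|x|)}{w+|x|+1/(2LD)}.$$

Both $d(w)$ and $d(w+1)$ lie in $[D/2,2D]$, and

$$\frac{d(w)}{d(w+1)}\ge\frac{1+1/(3w)}{1+1/(12w)}\ge1+\frac1{5w}. \tag{4}$$

LEMMA 11. *There is an absolute constant $C_1$ such that a random $N$-lift of $H_x$ is connected and has $t_0\le C_1L^2$, with probability $1-O(KD^3/N)$.*

PROOF. Split level 1 of $H_x$ into $KD/3$ triples. A *block* is the lift of the complete bipartite graph between one triple and an ordered pair of distinct hubs. Its paths of length two give three independent matchings between the two hub fibers, and hence two independent uniform permutations of the first fiber. With the stated probability, the conclusion of Theorem 4 holds in every block.

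Let $f$ be any function on the lift. Each permutation edge is a path of length four in its block, and each edge of the block is used at most twice. So the variance of $f$ on the first fiber is $O(\mathcal E_{\rm block}(f)/N)$. Passing through one of the matchings, the same bound holds for the average of $(f(u)-f(v))^2$ over $u$ in the first fiber and $v$ in the second.

Let $a$ be the mean of $f$ on level 0, and let $W_j$ be the average of $(f-a)^2$ on level $j$. The averages just bounded, summed over ordered pairs of distinct hubs, total at least $2D(D-1)W_0$. Each edge lies in at most $2(D-1)$ blocks. Summing over all blocks gives $W_0=O(\mathcal E(f)/e)$, where $e=NKD^2$ is the number of edges between levels $j-1$ and $j$, for $1\le j\le2L$.

Start at a uniform node of level $j\le2L$ and repeatedly move to a random neighbor one level lower. Each edge used is uniform in its layer, and the endpoint is uniform on level 0. By Cauchy–Schwarz,

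$$W_j\le4L\,\mathcal E(f)/e+2W_0=O(L\,\mathcal E(f)/e).$$

For a leaf $v$ attached to $u$, we have $(f(u)-a)^2+(f(v)-a)^2\le3(f(u)-a)^2+2(f(u)-f(v))^2$. Therefore

$$\sum_v\deg(v)(f(v)-a)^2\le2e\sum_{j=0}^{2L}W_j+6Le\,W_{2L}+2\mathcal E(f)=O(L^2\mathcal E(f)).$$

This proves connectivity and, by (1), the bound on $t_0$. □

### 6.2 Query complexity of one branch

Cut the universal cover of $H_x$ at its hubs, leaving a degree-one copy of each hub, called a *terminal*, on each incident edge. We call the pieces *branches*. A branch of leg $i$ is a copy of a tree $T_{x_i}$, which is determined by the number of neighbors that each node has at each level. In particular, its terminals are equivalent under automorphisms. We root it at a terminal, which serves as its seed.

A *gate* is a node at level $L$ with no proper ancestor at level $L$. Form $T_*$ from $T_b$ by replacing the subtree of each gate with an infinite tree in which all nodes have degree $2D$. The result does not depend on $b$.

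Assign random integer levels to the proper descendants of the gates in $T_*$, generation by generation. The children of a node at level $h$ receive levels $h\pm1$, uniformly subject to that node having $D$ neighbors of each kind. A proper descendant of a gate is *safe* if all levels on the path to it from the gate lie strictly between $L/2$ and $3L/2$. All other nodes of $T_*$ are safe.

The next lemma gives a random metric in which each fixed edge is short, yet all unsafe nodes are far from the root.

LEMMA 12. *There are lengths $\ell(v)\ge0$, determined by the levels and zero at the root, with the following properties.*

*(i) The lengths on the path from the root to any unsafe node sum to at least 1.*

*(ii) ${\rm E}[\ell(v)^2]=O(L^{-4})$, uniformly over the nodes $v$ of $T_*$.*

PROOF. Put $\Lambda=L^2$, and let $j$ range over $1,2,4,\dots,\Lambda/2$. Suppose the path from a gate to its descendant $v$ has levels $h_0=L,h_1,\dots,h_k$, with $k\ge1$. Set $h_i=L$ for $i<0$, and define

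$$\ell(v)=\frac2\Lambda+24^4\sum_j\sqrt{\frac\Lambda j}\;\frac{(h_k-h_{k-j})^4}{j\Lambda^2}.$$

All other nodes have length zero.

(i) Let $v$ be the first unsafe node on its path, so that $|h_k-L|=L/2$. Suppose the lengths sum to less than 1. Then $k<\Lambda/2$, and for every $j$,

$$\frac1j\sum_{i=1}^k(h_i-h_{i-j})^4<\frac{\Lambda^2}{24^4}\sqrt{\frac j\Lambda}.$$

Let $\bar h_j$ be the average of $h_{k-j+1},\dots,h_k$. By Hölder's inequality,

$$|\bar h_j-\bar h_{2j}|=\frac1{2j}\left|\sum_{i=k-j+1}^k(h_i-h_{i-j})\right|<\frac L{48}\left(\frac j\Lambda\right)^{1/8}.$$

Since $\sum_{i\ge1}2^{-i/8}<12$, summing gives $|h_k-\bar h_\Lambda|<L/4$. Also $|\bar h_\Lambda-L|\le(k/\Lambda)(L/2)<L/4$. Hence $|h_k-L|<L/2$, a contradiction.

(ii) Along a fixed path, let $\xi_i=h_i-h_{i-1}$ for $i\ge1$, and let $\xi_0=1$. The conditional mean of $\xi_i$ given the past is $\gamma\xi_{i-1}$, where $\gamma=1/(2D-1)$. So $1-\gamma$ times a sum of consecutive $\xi_i$ differs by at most $2\gamma$ from the corresponding sum of the bounded martingale differences $\xi_i-\gamma\xi_{i-1}$. Azuma's inequality gives ${\rm E}[(h_k-h_{k-j})^8]=O(j^4)$. By Minkowski's inequality,

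$${\rm E}[\ell(v)^2]^{1/2}\le\frac2\Lambda+O\Big(\frac1\Lambda\Big)\sum_j\sqrt{\frac j\Lambda}=O\Big(\frac1\Lambda\Big).\qquad\square$$

For $R\ge3L^2$, let Branch be the following partial function. Its input is the query table of the ball of radius $R$ around the root of $T_b$, with arbitrary ports and identifiers, except that the root has identifier zero. Its value is $b$.

LEMMA 13. *If its identifiers are sufficiently long, then $Q(\text{Branch})=\Omega(L^2)$, with an absolute constant.*

PROOF. Consider an algorithm with $q\le L^2$ queries, and choose ports and identifiers uniformly. By Lemma 9, it suffices to show that the expected acceptance probabilities of its local runs for $b=0$ and $b=1$ differ by $O(q/L^2)$. These runs cannot detect the truncation at radius $R$, so we work on the full trees.

Give $T_*$ uniform ports, independent of its random levels. The safe nodes and their neighbors form a subtree that also occurs, with the same levels, in $T_0$ and in $T_1$. Complete this subtree to $T_0$ and to $T_1$, keeping the ports at safe nodes and using fresh ports elsewhere. Both trees then have uniform ports, and all three trees have the same adjacency lists at safe nodes. Let $O_0,O_1,O_*$ be their local query operators.

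Let $\Phi(v)$ be the minimum of 1 and the sum of the lengths on the path from the root to $v$. Let $\chi$ be the diagonal operator that multiplies a configuration of the registers by

$$1-\max\{\Phi(v):v\text{ is occupied}\}.$$

It fixes the initial state and commutes with the algorithm's own unitaries. By Lemma 12(i), it vanishes whenever an unsafe node is occupied. Hence $O_b\chi=O_*\chi$ for $b=0,1$.

Let $\psi_j$ be the state just before query $j$ on $T_*$, and let $\psi^0,\psi^1,\psi^*$ be the final states. Since $O_b\chi\psi_j=\chi O_*\psi_j+[O_*,\chi]\psi_j$, induction gives

$$\|\psi^b-\chi\psi^*\|\le\sum_{j=1}^q\|[O_*,\chi]\psi_j\|. \tag{5}$$

To bound the commutator, fix the query $(y,i)$, the unique node $v$ holding $y$, and the contents of all registers except that of its $i$th neighbor $v'$. These choices define orthogonal subspaces that are invariant under $O_*$ and $\chi$. Where no unique node holds $y$, the commutator is zero.

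On one such subspace, $\chi$ depends only on whether $v'$ is occupied. Because $v$ is occupied, its two values differ by at most $\max(\Phi(v')-\Phi(v),0)\le\ell(v')$. So the commutator has norm at most $\ell(v')$ there.

Neither $\psi_j$ nor this decomposition depends on the random levels. Lemma 12(ii) therefore gives ${\rm E}\|[O_*,\chi]\psi_j\|^2=O(L^{-4})$. By (5), ${\rm E}\|\psi^0-\psi^1\|=O(q/L^2)$, as required. □

### 6.3 Query complexity of estimation

THEOREM 14. *There is an absolute constant $\tau_0$ such that, for $\tau_0\le\tau\le\tilde\tau$ and $0<\epsilon\le1/150$, the estimation problem requires $\Omega(\sqrt{\tau\tilde\tau}/\epsilon)$ quantum queries. This holds on graphs with $d_{\rm avg}\le24\kappa$, with $n=(\tilde\tau/\epsilon)^{O(1)}$ nodes and $O(\log n)$-bit identifiers, even if the crawler is told $n$.*

PROOF. Let $D=12\lfloor\kappa\rfloor$, $w=\lfloor1/(15\epsilon)\rfloor$, and $c=D$. Let $L$ be the largest power of two with $25C_1L^2\le\tau$; we take $\tau_0=100C_1$ so that $L\ge2$. For $|x|\in\{w,w+1\}$, a lift that satisfies Lemma 11 has $t_0\le\tau/25$ and $t_{d_{\rm avg}}\le(1+2D)t_0\le\tilde\tau$. So it belongs to $\mathcal G(\tau,\tilde\tau)$, and $c$ is a valid guess.

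Let $N$ be a sufficiently large constant multiple of $\lceil\tilde\tau/\epsilon\rceil^8+KD^3$. Let $n$ be $N$ times the product of the numbers of nodes of $H_x$ for the two weights. In either case, take a random lift with exactly $n$ nodes. Let $M$ be the least power of two that is at least $n^3$.

Suppose a crawler solves the problem with $q\le\tilde\tau/\epsilon$ queries; otherwise there is nothing to prove.

*Passing to the cover.* Since $(1+\epsilon)/(1-\epsilon)<1+1/(5w)$, inequality (4) lets us compare the estimate with a threshold to distinguish the two weights. Each lift is in the class with probability at least $0.99$. By Lemmas 9 and 10, replacing the crawler by its local run on the universal cover changes each acceptance probability by at most $0.01$. The two resulting probabilities differ by at least $1/3-0.04$.

*Fixing the seed.* The *type* of a seed consists of its level and, unless it is a hub, the bit of its leg. The rooted cover depends only on $|x|$ and this type. Changing one bit from 0 to 1 does not change the distribution of the type conditioned on the seed avoiding that leg. By symmetry, the seed lies in that leg with probability at most $1/w$ in either case.

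The two distributions of types are therefore within total variation distance $0.1$. So for some fixed type, the acceptance probabilities at weights $w$ and $w+1$ differ by more than $1/6$.

*Assembling the cover from tables.* Fix $x_1=1$ and $x_2=0$. Suppose we are given inputs $I_3,\dots,I_K$ to Branch, with radius $R=q+3L^2$ and values $x_3,\dots,x_K$. We write down tables $I_1,I_2$ ourselves. We now simulate the local run on the cover of $H_x$ with $O(q)$ queries to these tables.

Start with a hub $o$, and attach $D$ copies of the branch $I_i$ for every $i$, each by its root. Every other terminal of these copies is a new hub. Attach further copies there until it has $D$ branches of each leg, and continue. Within distance $R$ of $o$, this produces the universal cover.

Name a node by listing the copies crossed on the path to it from $o$. For each copy, record its leg, its copy number at the hub, and the table identifier of the last node of the path in that copy. These names are unique.

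From a name and a port, $O(1)$ table queries give the degree of the node and the name of its neighbor. Indeed, a move changes, appends, or deletes only the last record. Terminals can be recognized, since they are the degree-one nodes of a branch whose neighbor has degree $2D$. Composing the ports with independent random permutations, chosen in advance for every name and degree, makes them uniform.

Place a seed of the fixed type at $o$ or in an adjacent copy of $I_1$ or $I_2$, within distance $2L+1$ of $o$. The run then never reaches the boundary of a table. Keep one register for every possible name of at most $R$ records. To perform a local query, compute the name of the unique node $v$ holding $y$, compute $\deg(v)$ and the name of $v'$, and apply the three steps of Section 5.1. Then uncompute, which is possible because the set of nodes holding $y$ is unchanged.

*Composition.* The acceptance probability of this simulation depends only on $|x|$. A constant number of repetitions therefore decides, with $O(q)$ queries, whether the $K-2$ values of Branch have weight $w-1$ or $w$. By Theorems 2 and 3 and Lemma 13,

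$$q=\Omega\left(L^2\sqrt{w(K-w-1)}\right)=\Omega\big(L^2w\sqrt D\big)=\Omega\left(\frac{\sqrt{\tau\tilde\tau}}\epsilon\right).\qquad\square$$

COROLLARY 15. *Let $\tau\ge\tau_0$, and let $\epsilon$ be below an absolute constant. On graphs with $t_0\le\tau$, with a seed drawn from $\pi$, the bounded-error quantum query complexity is*

*(i) $\Theta(\tau\sqrt d/\epsilon)$ for a $(1\pm\epsilon)$-approximation of $d_{\rm avg}$, given a factor-two guess, in the worst case over graphs with $d_{\rm avg}\le d$, for any integer $d\ge24$;*

*(ii) $\Theta(\tau/\epsilon)$ for estimating ${\rm E}_\pi[f]$ to additive error $\epsilon$, where $f:V\to[0,1]$ and a query at $v$ also returns $f(v)$, as a finite bit string.*

PROOF. For (i), apply Theorem 7 with $\kappa=1+d$ and Theorem 14 with $\kappa=\lfloor d/24\rfloor$.

For the upper bound in (ii), repeat the proof of Theorem 7 with $\kappa=1$ and with $f$ in place of $1/\deg$. Since ${\rm Var}(Y)\le1$, we may take $\rho_t=e^{-\max(B-t,0)/(2\tau)}$ and $\sigma_t=10\rho_t$, and narrow the interval $[0,1]$ to length $\epsilon/4$.

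For the lower bound in (ii), apply Theorem 14 with $\kappa=1$ and with $f=1/\deg$ rounded to precision $\epsilon$. Then $1/d_{\rm avg}\ge1/24$, so an additive estimate gives relative error $O(\epsilon)$. □

## 7. CONCLUSIONS

With a factor-two guess and a stationary seed, the best quantum improvement of the random walk bound of [11] replaces $\tilde\tau/\epsilon^2$ by $\sqrt{\tau\tilde\tau}/\epsilon$, for large $\tau$ and small $\epsilon$. The costs of accuracy and of the self-loops drop quadratically, while the relaxation time of the network itself is paid in full.

Our estimator comes from the adversary bound, and we have not shown that it is efficient in time or space. A gate-efficient version of Theorem 5 would be useful well beyond this problem. We also leave open the optimal dependence on the failure probability, and the smallest network size at which the lower bound takes effect.
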